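# When one pure pixel is enough: provably robust blind separation of linear-quadratic mixtures along their interaction graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the blind separation of linear-quadratic (LQ) mixtures of $r$ sources. The provably robust algorithms of Kervazo, Gillis and Dobigeon need a pure pixel for every source. We show that the products of the sources can replace most of these pixels. Let the interacting pairs form an unknown graph with no isolated vertex and with degrees at most $d$, where $d\ge2$. Let $s$ count the sources and the products that occur, and assume that the mixing matrix has rank $s$. Call a source *dominated* if another source interacts with all its neighbors.

If the graph is connected and has no dominated source, then for generic sources observed in at least $(d+1)s$ bands, a single nearly pure pixel at an unknown location suffices to recover all sources, up to scaling, in randomized polynomial time. For bounded $d$, this is $\mathcal O(r)$ bands. The error is linear in the noise, provided the noise and the impurity of that pixel are below inverse-polynomial thresholds in the dimension and a condition number. For other graphs, it suffices to have one nearly pure pixel per connected component and a pure pixel for each dominated source. Conversely, the model alone does not determine a dominated source with entries in $(0,1)$, even if all other sources have pure pixels.

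## 1. Introduction

Blind source separation (BSS) seeks to recover unknown signals from their mixtures. In the linear model, the data matrix is $\bar X=WH+N\in\mathbb R^{m\times n}$, where the columns $w_1,\dots,w_r$ of $W$ are the sources, $H$ is the mixing matrix and $N$ is the noise. We call the columns of $\bar X$ *pixels* and its rows *bands*. Nonnegativity does not make the factors unique. The standard remedy is *separability*: each source appears alone in some pixel, called a pure pixel. Under this assumption, the sources can be recovered robustly in polynomial time [1, 2].

### 1.1. LQ mixing model

An LQ mixture also contains entrywise products $w_i\odot w_j$. Usually only some of them occur. We record these in the *interaction graph* $G$, with vertex set $[r]=\{1,\dots,r\}$ and edge set $E$. A loop at $i$ stands for the square $w_i\odot w_i$. We write $\Gamma(i)=\{j:ij\in E\}$ and call $|\Gamma(i)|$ the degree of $i$. The model is

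$$
\bar X=X+N,\qquad X=\Pi_G(W)H,\qquad \Pi_G(W)=\big[(w_i)_{i\in[r]},\,(w_i\odot w_j)_{ij\in E}\big]\in\mathbb R^{m\times s},
\tag{1.1}
$$

where $s=r+|E|$. The graph is unknown. The following assumption holds throughout.

**Assumption 1.1.** The entries of $W$ lie in $[0,1]$. The matrix $H$ is nonnegative, has column sums at most one, and has rank $s$. No set $\Gamma(i)$ is empty.

**Application (hyperspectral imaging).** The sources are reflectance spectra, and $w_i\odot w_j$ describes light scattered by two materials in succession. An edge joins two materials that lie next to each other somewhere in the scene. A widespread material is likely to fill a whole pixel, while a rare one may never do so.

### 1.2. Identifiability issue in LQ-BSS

Two earlier results are closest to ours.

- Deville [3] proved that noiseless bilinear mixtures, for which $G$ is complete and loopless, are essentially unique. As discussed in [4], this requires every interaction to be present and the products of up to four sources to be linearly independent. Hence $m=\Omega(r^4)$. The result does not cover squares or noise, and comes with no algorithmic guarantee.
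- Kervazo, Gillis and Dobigeon [4] removed these limitations with two robust polynomial-time algorithms, SNPALQ and BF. Both need a pure pixel for each of the $r$ sources.

Other guarantees concern different settings. Chen, Li, Li and Zhang [5] learn smoothed quadratic maps of rotation-invariant random inputs, up to a rotation. For linear mixtures, pure pixels can be replaced by pixels that are well spread [6] or lie on facets [7]. Gillis and Rajkó [8] study the identifiability of individual sources in the linear model.

This leaves a natural question: *which pure pixels does a robust and tractable LQ algorithm really need?*

### 1.3. Dominated sources and restricted independence

In [4], the products are a nuisance to be projected out. Here they are the main source of information. Let $U$ be the column space of $X$. Once $w_i$ is known, the conditions $v\in U$ and $w_i\odot v\in U$ are linear in $v$, and they hold for every neighbor of $i$. A known source therefore reveals the span of its neighbors. Whether a neighbor can be singled out in this span depends on the graph.

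**Definition 1.2.** Source $j$ is *dominated* if $\Gamma(j)\subseteq\Gamma(k)$ for some $k\ne j$.

Loopless complete graphs have no dominated vertex. Neither do loopless graphs with minimum degree at least two and no 4-cycle.

We also need to exclude accidental relations among the sources. Let $\mathcal U$ be the span of the monomials $t_i$, $i\in[r]$, and $t_it_j$, $ij\in E$. For a polynomial $f$, let $f(W)\in\mathbb R^m$ list its values on the rows of $W$, and let $\|f\|$ be the Euclidean norm of its coefficients. Thus $U=\{f(W):f\in\mathcal U\}$.

**Definition 1.3 (Restricted independence).** For $d\ge2$, let

$$
\mathcal F_d=\{z+pq:\ z,p,q\in\mathcal U\}\ \cup\bigcup_{S\subseteq[r],\ |S|\le d}\Big(\mathcal U+\sum_{j\in S}t_j\,\mathcal U\Big),
$$

and let $\omega_d(W)=\inf\{\|f(W)\|:f\in\mathcal F_d,\ \|f\|=1\}$.

Linear independence of the products up to order four tests a space of dimension $\Theta(r^4)$. The condition $\omega_d(W)>0$ tests only a set of dimension at most $(d+1)s$.

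### 1.4. Contributions

Under Assumption 1.1, we prove the following. Sources are always recovered up to scaling.

- **One pure pixel.** Suppose that $G$ is connected, has degrees at most $d$ and no dominated source, and that $\omega_d(W)>0$. Then one nearly pure pixel suffices to recover all sources in randomized polynomial time. For small noise, the error is linear in the noise, does not accumulate along paths, and does not depend on the impurity of that pixel (Theorems 3.1 and 3.2).
- **General graphs.** Under the same conditions on the degrees, on $W$ and on the noise, it suffices to have a nearly pure pixel in each component and a pure pixel for each dominated source (Theorem 3.3).
- **Which sources need pure pixels.** If $\omega_2(W)>0$ and $W$ has entries in $(0,1)$, the noiseless model determines a source exactly when it is undominated (Theorem 3.4).
- **Few bands.** Generic sources satisfy $\omega_d(W)>0$ when $m\ge(d+1)s$. With a constant factor more bands, a small random perturbation of arbitrary sources gives a polynomial lower bound on $\omega_d(W)$ with high probability (Theorem 3.5).

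Several tools come from elsewhere. Solving linear conditions on entrywise products is standard in the cryptanalysis of codes [9]. Kayal [10] used Lie algebras of symmetries to find hidden coordinates. Neighborhood inclusion governs the symmetries of the analogous alternating graph spaces [11]; see also [12]. Diagonalizing a random operator is classical in tensor decomposition [13]. Theorem 3.5 uses dimension counting as in [14] and the small-ball method [15].

### 1.5. Notation

We write $\tilde w_i=w_i/\|w_i\|$ and $L_i=\operatorname{span}\{w_j:j\in\Gamma(i)\}$. The orthogonal projector onto a subspace $V$ is $P_V$, and $P_V^\perp=I-P_V$. We set $P=P_U$. The $k$th largest singular value is $\sigma_k$, and $\|\cdot\|$ is the Euclidean or spectral norm. Spaces of matrices and of linear maps carry the Frobenius inner product. The diagonal of a matrix $Z$ is $\operatorname{diag}(Z)$, so $\operatorname{diag}(xy^T)=x\odot y$. The diagonal matrix with diagonal $y$ is $\operatorname{Diag}(y)$.

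For a linear map $A$ defined on a subspace, its singular values are the eigenvalues of $(A^*A)^{1/2}$ on that subspace. The span of the eigenvectors with eigenvalue at most $\tau$ is denoted $\ker_\tau A$.

## 2. Two algorithms for LQ-BSS: propagation and completion

The algorithms receive:

- a projector $\hat P$ onto a subspace $\hat U$, and a bound $\epsilon>0$ on $\|\hat P-P\|$;
- a list $Y$ of unit vectors, by default the normalized nonzero pixels;
- a conditioning parameter $\kappa\ge\max(2,m)$.

They use the thresholds

$$
\tau=\kappa^{-c_1},\qquad \delta=\kappa^{-c_2},\qquad \rho=\kappa^{c_3}\epsilon .
$$

Here and below, $c_1,\dots,c_5$ are absolute constants, chosen sufficiently large in that order. Each computed unit vector is signed so that its entries have a nonnegative sum.

### 2.1. Propagation

**Splitting a neighborhood.** For a unit vector $u$, let

$$
\hat L(u)=\ker_\tau\big(v\in\hat U\mapsto\hat P^\perp(u\odot v)\big).
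$$

If $u\approx\tilde w_i$, this approximates $L_i$. Algorithm 1 finds the relations among products involving $L_i$, and then the operators on $L_i$ that preserve these relations. The undominated neighbors of $i$ are common eigenvectors of those operators.

> **Algorithm 1: Split$(u)$.**
>
> 1. Set $\hat L=\hat L(u)$.
> 2. On the matrices satisfying $Z=P_{\hat L}Z\hat P$, compute $\hat K=\ker_\tau\big(Z\mapsto\hat P^\perp\operatorname{diag}Z\big)$.
> 3. For $T\in\mathbb R^{m\times m}$, let $\hat\Psi(T)$ be the linear map $Z\mapsto P_{\hat K}^\perp\big(T\,P_{\hat K}(Z)+P_{\hat K}(Z)\,T^T\big)$. On the matrices satisfying $B=P_{\hat L}BP_{\hat L}$, define
> $$\nu(B)^2=\min_{B'=\hat PB'(\hat P-P_{\hat L})}\ \|\hat\Psi(B+B')\|_F^2+\delta^2\|B'\|_F^2 .$$
> Write this quadratic form as $\|R(B)\|^2$ with $R$ linear, and set $\hat{\mathcal A}=\ker_\tau R$.
> 4. With an orthonormal basis $(B_a)$ of $\hat{\mathcal A}$, compute $\hat L^\circ=\ker_\tau\big(x\in\hat L\mapsto((B_aB_b-B_bB_a)x)_{a,b}\big)$.
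> 5. Draw a standard Gaussian matrix $\Xi$. Return one unit eigenvector for each simple real eigenvalue of the operator $x\mapsto P_{\hat L^\circ}P_{\hat{\mathcal A}}(\Xi)x$ on $\hat L^\circ$.

**Refining a candidate.** Splitting may amplify errors, so repeating it along a path could amplify them exponentially. We prevent this with a Newton-type step. For a unit vector $u$, let $\hat L=\hat L(u)$ and

$$
\hat F=\hat U+u\odot(\hat U\cap\hat L^\perp).
$$

Set $\chi=1$ if $\|\hat P^\perp(u\odot u)\|\le\tau$, and $\chi=0$ otherwise. For $y\in\hat U$, define

$$
\Phi_u(y)=\Big(P_{\hat F}^\perp\operatorname{Diag}(y)P_{\hat L},\ \ \chi\,\hat P^\perp\big(2u\odot y-\langle u,y\rangle\,u\odot u\big)\Big).
$$

The *refinement* $u^+$ is a unit minimizer of $\|\Phi_u(y)\|$ on $\hat U$.

**Certifying a candidate.** The location of the pure pixel is unknown, so every pixel is tried and false candidates must be rejected. A unit vector $u\in\hat U$ is *certified* if:

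- **(C1)** $\hat L\neq\{0\}$, $\|\hat P^\perp\operatorname{Diag}(u)P_{\hat L}\|\le\rho$, and $\chi\|\hat P^\perp(u\odot u)\|\le\rho$;
- **(C2)** the second smallest singular value of $\Phi_u$ exceeds $\tau$.

> **Algorithm 2: Propagation.**
>
> 1. Put $Y$ in a queue, and start with an empty output list.
> 2. While the queue is nonempty, remove a vector $u$. For each $v\in\{u\}\cup\mathrm{Split}(u)$:
>    - replace $v$ by $v^+$, $\lceil\log_2(1/\epsilon)\rceil$ times;
>    - if $v$ is certified and is farther than $\tau$ from every output vector, add it to the output and to the queue.

### 2.2. Completion

The second algorithm is needed only if some sources are dominated. It uses $r$ and the successive projection algorithm (SPA) analyzed in [2].

> **Algorithm 3: Completion.**
>
> 1. Let $Y'$ consist of the output of Algorithm 2 and the pixels whose entries sum to at least $1/(2\kappa)$, each rescaled to sum to one.
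> 2. Select those $y\in Y'$ for which $v\in\hat U\mapsto\hat P^\perp(y\odot v)$ has a singular value at most $\delta$. Run SPA on them to obtain $\hat\pi_1,\dots,\hat\pi_r$.
> 3. Declare $ij$ an edge if $\|\hat P^\perp(\hat\pi_i\odot\hat\pi_j)\|\le\tau$. Let $\hat\Pi$ contain the $\hat\pi_j$ and their products along these edges, each rescaled to sum to one.
> 4. Return the edges and, for each $j\in[r]$, a maximizer of $(\hat\Pi^\dagger y)_j$ over $Y'$, rescaled to unit norm.

### 2.3. Computational cost

We work in real arithmetic, with singular value and eigenvalue decompositions as polynomial-cost primitives. Splitting, refinement and certification involve matrices of size polynomial in $m$, and Split returns at most $m$ vectors. Under the hypotheses below, at most $|Y|+r$ vectors enter the queue. Algorithm 2 then costs $(|Y|+r)\,m^{\mathcal O(1)}\log(1/\epsilon)$ operations, whatever the degrees of $G$. Algorithm 3 costs $n\,m^{\mathcal O(1)}$ operations.

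## 3. Theoretical results

The proofs are given in Appendix B.

### 3.1. Robustness of propagation

**Theorem 3.1 (Recovery from one nearly pure pixel).** *Let $G$ be connected, with degrees at most $d$ and no dominated source. Assume that $\omega_d(W)\ge1/\kappa$ and*

$$
\frac{2\|N\|}{\sigma_s(X)}\le\epsilon\le\kappa^{-c_5}.
$$

*Assume that some normalized pixel is within $\delta$ of some $\tilde w_i$. Let $\hat U$ be spanned by the $s$ leading left singular vectors of $\bar X$. Then, with probability at least $1-1/\kappa$, Algorithm 2 returns exactly $r$ vectors, which can be ordered so that*

$$
\max_{j\in[r]}\|u_j-\tilde w_j\|\le\kappa^{c_4}\epsilon .
$$

The algorithm is given neither $G$, nor $r$, nor the location of the pixel. Afterwards, $ij\in E$ holds exactly when $\|\hat P^\perp(u_i\odot u_j)\|\le\tau$, and least squares estimates $H$ up to the corresponding scaling.

Theorem 3.1 is a special case of the next result. Call source $i$ *seeded* if some $y\in Y$ is within $\delta$ of $\tilde w_i$. Call an undominated source $j$ *$d$-reachable* if $G$ has a path $i_0,\dots,i_k=j$, with $k\ge0$, such that:

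- $i_0$ is seeded;
- $i_1,\dots,i_k$ are undominated;
- $i_0,\dots,i_{k-1}$ have degree at most $d$.

**Theorem 3.2 (Robustness of propagation).** *Assume that $\omega_2(W)\ge1/\kappa$ and $\|\hat P-P\|\le\epsilon\le\kappa^{-c_5}$. For any $Y$, the vectors returned by Algorithm 2 lie within $\kappa^{c_4}\epsilon$ of distinct normalized sources. This also holds for the variants in (b) and (c). Moreover:*

*(a) If $\omega_d(W)\ge1/\kappa$, all $d$-reachable sources are found with probability at least $1-1/\kappa$.*

*(b) Let Split instead return a $\delta$-net of the unit sphere of $\hat L(u)$ when $\dim\hat L(u)\le d$, and nothing otherwise. Then all $d$-reachable sources are found, and the cost is multiplied by $\kappa^{\mathcal O(d)}$.*

*(c) Suppose that a seeded source is adjacent to all the others. Suppose also that $\|f(W)\|\ge\|f\|/\kappa$ for every $f$ of degree at most two without constant term. Then a polynomial-time variant of Split finds all undominated sources with probability at least $1-1/\kappa$.*

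### 3.2. Robustness of completion

**Theorem 3.3 (Recovery for general graphs).** *Let $G$ have degrees at most $d$, and let $\omega_d(W)\ge1/\kappa$. Assume that $\|\hat P-P\|$ and the norms of the columns of $N$ are at most $\epsilon\le\kappa^{-c_5}$. Assume that every dominated source is a column of $X$, and that every connected component contains a source seeded by a pixel. Then, with probability at least $1-1/\kappa$, Algorithms 2 and 3 recover $G$ exactly and every $\tilde w_j$ with error at most $\kappa^{c_4}\epsilon$, up to relabeling.*

The special treatment of dominated sources cannot be avoided.

**Theorem 3.4 (Identifiability).** *Let $N=0$ and $\omega_2(W)>0$.*

*(a) Suppose that $X=\Pi_{G'}(W')H'$, where no vertex of $G'$ has an empty neighborhood and $\Pi_{G'}(W')$ has $s$ columns. Then every undominated $w_j$ is proportional to a column of $W'$.*

*(b) Suppose that $j$ is dominated and $w_j$ has entries in $(0,1)$. Then there is a factorization $X=\Pi_G(W')H'$ satisfying Assumption 1.1 in which no column of $W'$ is proportional to $w_j$. The other sources are unchanged, and their pure pixels remain pure.*

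### 3.3. Number of bands

**Theorem 3.5 (Restricted independence).** *Fix $G$ and $d\ge2$.*

*(a) If $m\ge(d+1)s$, then $\omega_d(W)>0$ for all $W$ outside a proper algebraic subset.*

*(b) Let the entries of $W$ be independent, each uniform on an arbitrary subinterval of $[0,1]$ of length $\theta>0$. If $m\ge Cds$, then $\omega_d(W)\ge c\,\theta^4\sqrt m/r^2$ with probability at least $1-e^{-cm}$. Here $c,C>0$ are absolute constants.*

In (b), the intervals may be centered on smooth and strongly correlated spectra. All the thresholds above are then polynomial in $\theta/m$.

### 3.4. Interpretation of the recovery conditions

**Condition on $m$ –** For generic sources, Theorems 3.2(b) and 3.4 need $3s$ bands. This is optimal within a factor of three. Indeed, if $m\le s$, then $\Pi=\Pi_G(W)$ generically has rank $m$. Perturb $w_j$ slightly to obtain $\Pi'$, and replace each column $h$ of $H$ by $h+\Pi'^\dagger(\Pi-\Pi')h$. This preserves $X$ and the pure pixels of the other sources. It also preserves the constraints whenever the remaining columns of $H$ are positive with sum below one.

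**Condition on the noise –** The final error depends only on the accuracy of the subspace, to which all pixels contribute. Let $\gamma=\sigma_s(H)/\sqrt n$, and let $N$ have independent centered Gaussian entries of standard deviation $\varsigma\le1$. Entrywise variance bounds give

$$
\mathbb E\,\big\|\bar X\bar X^T/n-\varsigma^2I-XX^T/n\big\|\le4m\varsigma/\sqrt n ,
$$

while $\sigma_s(XX^T/n)\ge\gamma^2/\kappa^2$. By Lemma A.1, the subspace error is of order $n^{-1/2}$ in probability when $\gamma$ stays bounded below. Given one $\delta$-accurate seed, the sources reachable from it are therefore estimated at this rate. An algorithm that outputs pixels, such as SNPALQ or BF, does not average the noise in this way.

**Condition on the seed –** The seed need not be a pixel. Suppose that some $\tilde w_i$ is within $\delta/4$ of a combination of $k$ pixels, with pixel norms and coefficients bounded by $\kappa$. Taking the coefficients on a grid gives a list $Y$ of size $(n\kappa^{\mathcal O(1)})^k$ that seeds $i$. For example, three well-conditioned bilinear mixtures of the same two materials can replace the pure pixel.

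**Application (hyperspectral imaging, continued).** For $r=10$, the condition of [3] requires at least 385 bands, as computed in [4], and the algorithms of [4] require ten pure pixels. For generic sources, one pure pixel and 165 bands suffice when $G$ is complete and loopless, by Theorem 3.2(c). If $G$ is a cycle, one pure pixel and 60 bands suffice.

**Comparison with SNPALQ and BF –** Those algorithms need neither $\operatorname{rank}H=s$ nor $m>s$. They remain applicable when bands are very few and every source has a pure pixel.

## 4. Conclusion

In an LQ mixture with full-rank mixing and restricted independence, a known source reveals its undominated neighbors. For connected graphs of bounded degree without dominated sources, this reduces the number of pure pixels from $r$ to one, with $\mathcal O(r)$ bands for generic sources and an error linear in the noise.

The exponents $c_1,\dots,c_5$ have not been optimized, and we report no numerical experiments. Theorem 3.4 shows that the last pure pixel is needed only to start the computation. We leave open whether it can be removed in polynomial time for generic sources with $\mathcal O(r)$ bands.

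## Appendix A. A few useful results

**Lemma A.1 (Subspace perturbation).** *If $A$ has rank $k$ and $\hat V$ is spanned by $k$ leading left singular vectors of $\hat A$, then $\|P_{\hat V}-P_{\operatorname{range}A}\|\le2\|\hat A-A\|/\sigma_k(A)$.*

This standard bound follows from $\|P_{\hat V}^\perp A\|\le\sigma_{k+1}(\hat A)+\|\hat A-A\|\le 2\|\hat A-A\|$.

**Lemma A.2 (Bombieri's inequality [16]).** *Homogeneous polynomials $f,g$ of degree at most two satisfy $\|fg\|\ge c\|f\|\|g\|$ for an absolute $c>0$.*

**Lemma A.3 (Robustness of SPA [2]).** *Let $M$ have $r$ independent columns and condition number $k$. Suppose that every input vector is within $\eta$ of their convex hull, and that every column is within $\eta$ of an input vector. There is an absolute $C$ such that, if $\eta\le\sigma_r(M)/(C\sqrt r\,k^2)$, then SPA recovers the columns with error at most $Ck^2\eta$.*

**Lemma A.4 (Carbery–Wright [17]).** *If $g\ne0$ has degree at most four and $y$ is uniform on a cube, then $\Pr(|g(y)|\le a\|g\|_{L^2})\le Ca^{1/4}$ for an absolute $C$.*

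**Lemma A.5 (Warren's bound; see [18]).** *Any $k\ge\ell$ polynomials of degree at most four in $\ell$ real variables have at most $(32ek/\ell)^\ell$ sign patterns.*

**Lemma A.6 (VC inequality; see [19]).** *Consider $m$ independent random points and a class of sets of VC dimension at most $v$. If $m\ge Cv$, then with probability at least $1-e^{-cm}$, the fraction of points in every set of the class is within $1/4$ of its expectation.*

## Appendix B. Proofs of our main results

We write $a\lesssim b$ or $a=O^*(b)$ for $|a|\le\kappa^Cb$, where $C$ is absolute and does not depend on $c_1,\dots,c_5$. We write $a\ll b$ for $a\le\kappa^{-C}b$ with a sufficiently large absolute $C$. The choice of constants ensures that

$$
\tau\ll1,\qquad\delta\ll\tau^2,\qquad\epsilon\ll\rho,\qquad\rho/\tau\ll\kappa^{c_4}\epsilon\ll\delta .
$$

Two subspaces are *$\eta$-close* if their projectors differ by $O^*(\eta)$.

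Sections B.1–B.5 assume $\omega_2(W)\ge1/\kappa$. Then $r\le s\le m\le\kappa$, so factors depending polynomially on the dimensions are absorbed in $\lesssim$. Every polynomial of degree at most four satisfies $\|f(W)\|\lesssim\|f\|$. Since $\mathcal F_d+\mathcal U=\mathcal F_d$, the condition $\omega_d(W)\ge1/\kappa$ gives

$$
\|f\|\lesssim\|f(W)\|,\qquad\operatorname{dist}(f,\mathcal U)\lesssim\operatorname{dist}(f(W),U)\qquad(f\in\mathcal F_d).
\tag{B.1}
$$

Here $\operatorname{dist}(f,\mathcal U)$ is the norm of the coefficients of $f$ on the monomials outside $\mathcal U$. In particular, the columns of $\Pi_G(W)$ form a basis of $U$ with condition number $O^*(1)$.

### B.1. Approximate kernels

**Lemma B.1.** *Let $K$ and $\hat V$ be subspaces, let $\hat A$ be linear on $\hat V$, and let $\eta\ll\tau$. Assume that:*

*(i) $\|x-P_{\hat V}x\|+\|\hat AP_{\hat V}x\|\lesssim\eta\|x\|$ for all $x\in K$;*

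*(ii) $\operatorname{dist}(y,K)\lesssim\|\hat Ay\|+\eta\|y\|$ for all $y\in\hat V$.*

*Then $\dim K$ singular values of $\hat A$ are $O^*(\eta)$, the others are $\gtrsim1$, and $\ker_\tau\hat A$ is $\eta$-close to $K$.*

*Proof.* By (i), $\hat A$ has norm $O^*(\eta)$ on $P_{\hat V}K$, which has dimension $\dim K$. Any subspace of $\hat V$ of larger dimension contains a unit $y\perp K$, and (ii) gives $\|\hat Ay\|\gtrsim1$. The Courant–Fischer theorem proves the claims on the singular values, so $\dim\ker_\tau\hat A=\dim K$. By (ii), the unit vectors of $\ker_\tau\hat A$ are within $O^*(\eta)$ of $K$. As the dimensions agree, the two subspaces are $\eta$-close. ∎

We mostly use the following special case. Let $A$ be an exact map on the ambient space, with $\|A\|\lesssim1$. Suppose that $\|\hat A-A\|\lesssim\eta$, that $\hat V$ is $\eta$-close to $V$, and that $K=V\cap\ker A$. Then (i) and (ii) follow from the *gap condition*

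$$
\operatorname{dist}(x,K)\lesssim\|Ax\|\qquad(x\in V).
$$

**Lemma B.2 (Neighborhoods).** *Let $\|u-\tilde w_i\|\le\eta$ with $\epsilon\le\eta\ll\tau$. Then $\hat L=\hat L(u)$ is $\eta$-close to $L_i$, and $\|\hat P^\perp\operatorname{Diag}(u)P_{\hat L}\|\lesssim\eta$. Moreover, $\chi=1$ exactly when $i$ has a loop, in which case $\|\hat P^\perp(u\odot u)\|\lesssim\eta$.*

*Proof.* Multiplication by $t_i$ sends the monomials $t_j$, $j\in\Gamma(i)$, into $\mathcal U$. It sends the other monomials of $\mathcal U$ to distinct monomials outside $\mathcal U$. By (B.1), the map $v\in U\mapsto P^\perp(\tilde w_i\odot v)$ has kernel $L_i$ and satisfies the gap condition. Lemma B.1 applies. Finally, by (B.1), $\operatorname{dist}(\tilde w_i\odot\tilde w_i,U)$ is zero if $i$ has a loop and is $\gtrsim1$ otherwise. ∎

### B.2. Splitting

We shall use one coefficient computation twice. Let $l\in\Gamma(j)\setminus\Gamma(k)$, so that $k\ne j$ and $t_kt_l\notin\mathcal U$. Let $D:\mathcal U\to\mathcal U$ be linear, with $Dt_j=\sum_ab_{aj}t_a$. Then

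$$
\text{the coefficient of }t_kt_l\text{ in }(Dt_j)t_l+t_j(Dt_l)\text{ is }\begin{cases}b_{kj}&\text{if }l\ne j,\\2b_{kj}&\text{if }l=j.\end{cases}
\tag{B.2}
$$

Indeed, if $l\ne j$, the second term is divisible by $t_j$ and $t_kt_l$ is not.

**Lemma B.3.** *Assume that $\omega_d(W)\ge1/\kappa$, $|\Gamma(i)|\le d$ and $\|u-\tilde w_i\|\le\delta$. With probability at least $1-\kappa^{-2}$, Split$(u)$ returns a vector within $O^*(\delta)$ of $\tilde w_j$ for every undominated $j\in\Gamma(i)$.*

*Proof.* Write $S=\Gamma(i)$ and $L=L_i$, and let $J$ be the set of undominated vertices in $S$. If $j\in S$ and $\Gamma(j)\subseteq\Gamma(k)$, then $i\in\Gamma(k)$, so $k\in S$. We follow the five steps of Algorithm 1.

*Step 1.* By Lemma B.2, $\hat L$ is $\delta$-close to $L$.

*Step 2.* A matrix with $Z=P_LZP$ can be written uniquely as

$$
Z=\sum_{j\in S}w_j\,q_j(W)^T,\qquad q_j\in\mathcal U .
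$$

This parametrization and its inverse have norm $O^*(1)$, and $\operatorname{diag}Z=(\sum_jt_jq_j)(W)$.

Consider the map sending $(q_j)$ to the part of $\sum_jt_jq_j$ outside $\mathcal U$. It sends each coordinate vector to a monomial or to zero. Its nonzero singular values are therefore square roots of positive integers. By (B.1), its kernel parametrizes

$$
K=\{Z=P_LZP:\ \operatorname{diag}Z\in U\},
$$

and the gap condition holds. Hence $\hat K$ is $\delta$-close to $K$.

*Step 3.* For $j,k\in S$, let $E_{kj}$ send $w_j$ to $w_k$ and vanish on $L^\perp$ and on the other $w_a$, $a\in S$. These matrices have norm $O^*(1)$. Put

$$
\mathcal A=\operatorname{span}\{E_{kj}:\ j,k\in S,\ \Gamma(j)\subseteq\Gamma(k)\}.
$$

Define $\Psi$ like $\hat\Psi$, with $K$ in place of $\hat K$. Consider matrices $B=P_LBP_L$ and $B'=PB'(P-P_L)$. We claim that:

- **(α)** each $B\in\mathcal A$ admits a $B'$ with $\|B'\|\lesssim\|B\|$ and $\Psi(B+B')=0$;
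- **(β)** all such $B,B'$ satisfy $\operatorname{dist}(B,\mathcal A)\lesssim\|\Psi(B+B')\|$.

For (α), let $\Gamma(j)\subseteq\Gamma(k)$. The derivation $D=t_k\,\partial/\partial t_j$ preserves $\mathcal U$, since it sends an edge monomial $t_jt_l$ to a multiple of the edge monomial $t_kt_l$. It induces an operator $T$ on $U$, which we extend by zero on $U^\perp$. This operator has norm $O^*(1)$ and agrees with $E_{kj}$ on $L$. For $Z\in K$, the Leibniz rule gives

$$
\operatorname{diag}(TZ+ZT^T)=\Big(D\sum_at_aq_a\Big)(W)\in U .
$$

Thus $TZ+ZT^T\in K$ and $\Psi(T)=0$. Taking $B'=T-E_{kj}$ and extending linearly proves (α).

For (β), write $B=\sum b_{kj}E_{kj}$ and $T=B+B'$. Let $j,k\in S$ and $l\in\Gamma(j)\setminus\Gamma(k)$. Since $w_jw_l^T\in K$, the vector

$$
(Tw_j)\odot w_l+w_j\odot(Tw_l)
$$

is within $O^*(\|\Psi(T)\|)$ of $U$. It is the evaluation of a polynomial in $\sum_{a\in S}t_a\mathcal U$. By (B.1) and (B.2), $|b_{kj}|\lesssim\|\Psi(T)\|$. This proves (β).

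Now $\|\hat\Psi-\Psi\|\lesssim\delta$, and the exact and computed domains of $B$ and of $B'$ are $\delta$-close. Projecting the pair in (α) onto the computed domains proves condition (i) of Lemma B.1 for $R$.

Conversely, take $\hat B$ in the computed domain, with minimizer $\hat B'$. Project both onto the exact domains and apply (β):

$$
\operatorname{dist}(\hat B,\mathcal A)\lesssim\|\hat\Psi(\hat B+\hat B')\|+\delta\|\hat B'\|+\delta\|\hat B\|\lesssim\nu(\hat B)+\delta\|\hat B\| .
$$

This is condition (ii). Hence $\hat{\mathcal A}$ is $\delta$-close to $\mathcal A$.

*Step 4.* For $j\in J$, the vector $w_j$ is an eigenvector of every element of $\mathcal A$, so all commutators annihilate it. If $j\in S$ is dominated by $k$, the commutator $E_{kj}E_{jj}-E_{jj}E_{kj}=E_{kj}$ sends $\sum_ax_aw_a$ to $x_jw_k$. The exact map in step 4 therefore has kernel $L^\circ=\operatorname{span}\{w_j:j\in J\}$ and satisfies the gap condition.

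The sum of the squared norms in step 4 is unchanged if $(B_a)$ is replaced by the projections onto $\hat{\mathcal A}$ of the standard matrix basis. In this form, the computed and exact maps differ by $O^*(\delta)$. Hence $\hat L^\circ$ is $\delta$-close to $L^\circ$.

*Step 5.* For $j\in J$, let $\lambda_j(B)$ be the eigenvalue of $B\in\mathcal A$ on $w_j$. For distinct $j,l\in J$, the linear functional $\lambda_j-\lambda_l$ equals one at $E_{jj}$, so it has norm $\gtrsim1$. The matrix $P_{\mathcal A}(\Xi)$ is standard Gaussian in $\mathcal A$. By a union bound, with probability at least $1-\kappa^{-2}$, its eigenvalues $\lambda_j$ are pairwise $\gtrsim1$ apart and $\|\Xi\|\lesssim1$.

The vectors $P_{\hat L^\circ}w_j$, $j\in J$, form a basis of $\hat L^\circ$ with condition number $O^*(1)$. In this basis, the operator of step 5 is $\operatorname{Diag}(\lambda_j)+O^*(\delta)$. Its Gershgorin discs are disjoint and centered on the real axis, so each contains one simple real eigenvalue. The eigenvector equations show that the corresponding eigenvectors are within $O^*(\delta)$ of the coordinate vectors. ∎

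### B.3. Refinement

**Lemma B.4 (Quadratic convergence).** *Let $j$ be undominated and $\|u-\tilde w_j\|\le\eta$, with $\epsilon\le\eta\ll\tau$. Then the second smallest singular value of $\Phi_u$ is $\gtrsim1$, and*

$$
\|u^+-\tilde w_j\|\lesssim\eta^2+\epsilon .
$$

*Proof.* Write $w=\tilde w_j$, $L=L_j$ and $F=U+w\odot U$. By the gap condition in Lemma B.2, the matrix

$$
[\,P,\ \operatorname{Diag}(w)(P-P_L)\,]
$$

has range $F$, rank $2s-|\Gamma(j)|$, and nonzero singular values $\gtrsim1$. Its computed counterpart has range $\hat F$, has at most this rank, and differs from it by $O^*(\eta)$. The ranks thus agree, and $\hat F$ is $\eta$-close to $F$ by Lemma A.1.

Consequently $\Phi_u$ is within $O^*(\eta)$ of the map $\Phi$ built from $w,U,L,F$, when both are extended to $\mathbb R^m$ by their formulas. Clearly $\Phi w=0$.

*The gap condition.* Let $y=p(W)$ with $p\in\mathcal U$, and put $\zeta=\|\Phi y\|$. For $k\in\Gamma(j)$, the vector $w_k\odot y$ is within $O^*(\zeta)$ of $F$. Apply (B.1) to $\mathcal U+t_j\mathcal U+t_k\mathcal U$. It shows that the coefficients of $t_kp$ on the monomials outside $\mathcal U+t_j\mathcal U$ are $O^*(\zeta)$.

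We deduce that the coefficient of $p$ on each monomial $\mu\ne t_j$ of $\mathcal U$ is $O^*(\zeta)$. If $j$ has no loop, the following choices of $k\in\Gamma(j)$ give $t_k\mu\notin\mathcal U+t_j\mathcal U$.

- If $\mu=t_a$ with $a\ne j$, take $k\in\Gamma(j)\setminus\Gamma(a)$. Then $t_kt_a$ is outside $\mathcal U$ and is not divisible by $t_j$.
- If $\mu=t_at_b$ with $a,b\ne j$, take any $k\in\Gamma(j)$. Then $t_k\mu$ is cubic and is not divisible by $t_j$.
- If $\mu=t_jt_a$, then $a\ne j$. Take $k\in\Gamma(j)\setminus\Gamma(a)$. Then $t_k\mu$ is cubic and $t_k\mu/t_j\notin\mathcal U$.

If $j$ has a loop, the second component of $\Phi$ gives $\operatorname{dist}(t_jp,\mathcal U)\lesssim\zeta$. This bounds all coefficients except those of $t_a$ with $a\in\Gamma(j)$. For such an $a\ne j$, take $k\in\Gamma(j)\setminus\Gamma(a)$. Since $j\in\Gamma(a)$, we have $k\ne j$, and the first case above applies.

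In both situations, $\operatorname{dist}(y,\mathbb Rw)\lesssim\|\Phi y\|$. Lemma B.1 now gives the claim on the singular values.

*The residual at $w$.* Let $v\in\hat L$ be a unit vector. Since $L$ and $\hat L$ are close, there is $\ell\in L$ with $P_{\hat L}\ell=v$ and $\|\ell\|\le2$. The vector $b=v-\hat P\ell$ lies in $\hat U\cap\hat L^\perp$ and has norm $O^*(\eta)$. We have

$$
w\odot v=w\odot\ell+w\odot(\hat P\ell-\ell)+u\odot b+(w-u)\odot b .
$$

The first term lies in $U$, hence within $2\epsilon$ of $\hat F$. The second has norm at most $2\epsilon$. The third lies in $\hat F$, and the fourth is $O^*(\eta^2)$.

If $j$ has a loop, then $w\odot w\in U$ and

$$
2u\odot w-\langle u,w\rangle u\odot u=w\odot w-(u-w)\odot(u-w)+\tfrac12\|u-w\|^2\,u\odot u .
$$

Hence $\|\Phi_u\hat Pw\|\lesssim\eta^2+\epsilon$ in all cases. By the bound on the second smallest singular value, the component of $\hat Pw$ orthogonal to $u^+$ is $O^*(\eta^2+\epsilon)$. The entries of $w$ sum to at least one, so our convention selects the correct sign. ∎

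### B.4. Certification and proof of the propagation theorems

The idea behind the certificate is that rescaling the variables preserves $\mathcal U$. An isolated solution must be fixed by all rescalings, and so must be a monomial.

**Lemma B.5 (No false sources).** *Every certified vector is within $O^*(\rho/\tau)$ of some $\tilde w_j$.*

*Proof.* Let $u$ be certified and let $v\in\hat L$ be any unit vector. Define $p,q\in\mathcal U$ by $p(W)=Pu$ and $q(W)=Pv$. Their norms are both $\lesssim1$ and $\gtrsim1$. By (C1) and (B.1),

$$
pq=z+e,\qquad z\in\mathcal U,\quad\|z\|\lesssim1,\quad\|e\|\lesssim\rho .
\tag{B.3}
$$

The derivation $D_a=t_a\,\partial/\partial t_a$ multiplies each monomial $\mu$ by its exponent $\mu_a$. It preserves $\mathcal U$ and has norm at most four on polynomials of degree at most four. Applying it to (B.3) gives

$$
(D_ap)\,q=D_az-p\,(D_aq)+D_ae .
$$

Put $y_a=\hat P(D_ap)(W)$ and $b=\hat P(D_aq)(W)$. Evaluating the identity shows that $y_a\odot v+u\odot b$ is within $O^*(\rho)$ of $\hat U$. Now $u\odot(b-P_{\hat L}b)\in\hat F$, and $u\odot P_{\hat L}b$ is within $O^*(\rho)$ of $\hat U$ by (C1). Thus $y_a\odot v$ is within $O^*(\rho)$ of $\hat F$.

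If $\chi=1$, then (B.3) also holds with $q=p$. Differentiating it shows that $u\odot y_a$ is within $O^*(\rho)$ of $\hat U$, as is $u\odot u$.

Altogether, $\|\Phi_uy_a\|\lesssim\rho$. Also $\|\Phi_uu\|\lesssim\rho$ by (C1). By (C2), both $u$ and $y_a$ are within $O^*(\rho/\tau)$ of the line $\mathbb Ru^+$. Since $\|u\|=1$ and $\|y_a\|\lesssim1$, there are scalars $\lambda_a$ with

$$
\|D_ap-\lambda_ap\|\lesssim\rho/\tau\qquad(a\in[r]).
$$

Let $\mu$ be a monomial whose coefficient $p_\mu$ is largest in absolute value. Then $|p_\mu|\gtrsim1$, so $|\mu_a-\lambda_a|\le1/2$ for every $a$. Any other monomial $\mu'$ has $|\mu'_a-\lambda_a|\ge1/2$ for some $a$, so its coefficient is $O^*(\rho/\tau)$. Hence $p=p_\mu\mu+O^*(\rho/\tau)$.

If $\mu$ were quadratic, every monomial of $\mu q$ would have degree at least three. Then $\operatorname{dist}(pq,\mathcal U)\gtrsim1$, contradicting (B.3). Therefore $\mu=t_j$ for some $j$, and the result follows from the sign convention. ∎

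*Proof of Theorem 3.2.* Distinct normalized sources are $\gtrsim1$ apart. By Lemma B.5, two certified vectors are within $\tau$ of each other exactly when they approximate the same source. The output therefore contains exactly one vector for each source that is ever certified, with error at most $\kappa^{c_4}\epsilon\le\delta$. This holds however candidates are generated. It proves the first claim and bounds the length of the queue.

Next, consider a candidate within $O^*(\delta)$ of an undominated $\tilde w_j$. By Lemma B.4, its successive errors satisfy

$$
\eta_{k+1}\le\eta_k/2+O^*(\epsilon)
$$

and remain $\ll\tau$. After $\lceil\log_2(1/\epsilon)\rceil$ refinements, the error is $O^*(\epsilon)$. Lemma B.2 gives (C1), since $\epsilon\ll\rho$, and Lemma B.4 gives (C2). So source $j$ is found, and a vector within $\delta$ of $\tilde w_j$ enters the queue, if one has not already done so. In particular, every seeded undominated source is found.

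(a) For each source $i$ of degree at most $d$, consider the first call of Split on a vector within $\delta$ of $\tilde w_i$. Each call uses fresh randomness. These at most $r$ calls all succeed in the sense of Lemma B.3 with probability at least $1-r\kappa^{-2}\ge1-1/\kappa$. Induction along the defining path then finds every $d$-reachable source. Every call along the path starts from accuracy $\delta$, so errors do not accumulate.

(b) By Lemma B.2, the net contains a point within $O^*(\delta)$ of every normalized neighbor of $i$. A grid gives such a net with $\kappa^{\mathcal O(d)}$ points. The same induction applies, without Lemma B.3.

(c) Modify Algorithm 1 as follows. Replace $\hat L$ by $\hat V=\hat L(u)$ if $\chi=1$, and by $\hat V=\hat L(u)+\mathbb R\hat Pu$ otherwise. Restrict step 2 to $Z=P_{\hat V}ZP_{\hat V}$, and take $B'=0$ in step 3.

For the given seed, $\hat V$ is $\delta$-close to the span of all sources. The proof of Lemma B.3 applies with $S=[r]$ and with the $q_j$ restricted to linear forms. Indeed, the derivations in (α) preserve linear forms, and the matrices $w_jw_l^T$ used in (β) are still available. All polynomials evaluated in steps 2 and 3 now have degree at most two, so the hypothesis of (c) replaces (B.1). One call therefore yields candidates for all undominated sources. ∎

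*Proof of Theorem 3.1.* Lemma A.1 gives $\|\hat P-P\|\le\epsilon$, and $\omega_2\ge\omega_d$. Every source is $d$-reachable, so Theorem 3.2(a) applies. ∎

### B.5. Proof of Theorem 3.3

Every dominated source is seeded by its pure pixel. On a shortest path from the set of seeded sources to an undominated source, all vertices after the first are unseeded, hence undominated. By Theorem 3.2(a), all undominated sources are found with the stated probability. We condition on this event and follow Algorithm 3.

*Step 1.* Let $\Pi=(\pi_\mu)$ be $\Pi_G(W)$ with its columns rescaled to sum to one, and let $\pi_1,\dots,\pi_r$ be the columns of the sources. The original sums lie in $[1/\kappa,m]$, so $\sigma_s(\Pi)\gtrsim1$. Put $\eta=\rho/\tau$. Each $y\in Y'$ is within $O^*(\eta)$ of the convex hull of the columns of $\Pi$. Each $\pi_j$ is within $O^*(\eta)$ of an element of $Y'$.

*Step 2.* The approximations of the $\pi_j$ are selected, because $\Gamma(j)\ne\emptyset$ and $\eta\ll\delta$.

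Conversely, let $y=p(W)+O^*(\eta)$ be selected, with $p(W)$ in that convex hull. By (B.1), there is $q\in\mathcal U$ with $\|q\|=1$ and $\operatorname{dist}(pq,\mathcal U)\lesssim\delta$. Split $p=p_1+p_2$ and $q=q_1+q_2$ by degree. Applying Lemma A.2 to the quartic and cubic parts of $pq$ gives

$$
\|p_2\|\|q_2\|\lesssim\delta,\qquad\|p_2\|\|q_1\|\lesssim\delta+\|q_2\| .
$$

Multiply both inequalities by $\|p_2\|\lesssim1$ and add them. This yields $\|p_2\|^2\lesssim\delta$. So $y$ is within $O^*(\sqrt\delta)$ of the convex hull of $\pi_1,\dots,\pi_r$. By Lemma A.3, $\hat\pi_j=\pi_j+O^*(\sqrt\delta)$ after relabeling.

*Step 3.* By (B.1), $\operatorname{dist}(\pi_i\odot\pi_j,U)$ is zero on edges and $\gtrsim1$ on other pairs. Since $\sqrt\delta\ll\tau\ll1$, the graph is recovered exactly. Moreover, $\|\hat\Pi-\Pi\|\lesssim\sqrt\delta$.

*Step 4.* The functional $\phi(y)=(\hat\Pi^\dagger y)_j$ has norm $O^*(1)$, and $\phi(\pi_j)-\phi(\pi_\mu)\ge1/2$ for every other column $\pi_\mu$. Write its maximizer as $\Pi h+O^*(\eta)$, with $h\ge0$ summing to one. Comparing it with the element of $Y'$ near $\pi_j$ gives

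$$
\phi(\pi_j)-O^*(\eta)\le\phi(\Pi h)\le\phi(\pi_j)-(1-h_j)/2 .
$$

Thus $1-h_j\lesssim\eta$. After rescaling to unit norm, the error is $O^*(\eta)\le\kappa^{c_4}\epsilon$. ∎

### B.6. Proof of Theorem 3.4

(a) Since $X$ has rank $s$, the columns of $\Pi_{G'}(W')$ form a basis of $U$. Write $w'_a=p_a(W)$ with $0\ne p_a\in\mathcal U$. For each edge $ab$ of $G'$, the condition $\omega_2(W)>0$ gives $p_ap_b\in\mathcal U$. Comparing degrees shows that every $p_a$ is a linear form.

The $p_a$ and their products along the edges of $G'$ form a basis of $\mathcal U$. Hence the $p_a$ form a basis of the linear forms. Using them as coordinates, we see that each derivation $D'_a=p_a\,\partial/\partial p_a$ preserves $\mathcal U$.

Let $j$ be undominated. For each $k\ne j$, choose $l\in\Gamma(j)\setminus\Gamma(k)$. Since $D'_a(t_jt_l)\in\mathcal U$, (B.2) shows that $t_k$ does not occur in $D'_at_j$. So $D'_at_j$ is a multiple of $t_j$. Write $t_j=\sum_a\xi_ap_a$ and choose $a$ with $\xi_a\ne0$. Then $D'_at_j=\xi_ap_a$, so $p_a$ is proportional to $t_j$.

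(b) Let $\Gamma(j)\subseteq\Gamma(k)$ with $k\ne j$. For small $\theta>0$, replace $w_j$ by

$$
w'_j=\frac{w_j-\theta w_k}{1-\theta}\in[0,1]^m .
$$

Then $w_j=(1-\theta)w'_j+\theta w_k$. For $l\in\Gamma(j)\setminus\{j\}$, the product $w_j\odot w_l$ is a convex combination of $w'_j\odot w_l$ and $w_k\odot w_l$, and $kl\in E$.

If $j$ has a loop, then $j\in\Gamma(k)$, and hence $k\in\Gamma(j)\subseteq\Gamma(k)$. So $jj$, $jk$ and $kk$ are edges, and $w_j\odot w_j$ is a convex combination of the three corresponding new products.

Thus $\Pi_G(W)=\Pi_G(W')M$ for a column-stochastic $M$ that fixes the coordinate vectors of the other sources. Take $H'=MH$, which has rank $s$ because $X$ does. The columns of $W$ are independent, so no column of $W'$ is proportional to $w_j$. ∎

### B.7. Proof of Theorem 3.5

Put $\ell=(d+1)s\ge3s$. The set $\mathcal F_d$ is a union of at most $r^d+1\le2^\ell$ families. In each family, the coefficients are polynomials of degree at most two in at most $\ell$ parameters.

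(a) The complex Zariski closure $\mathcal C$ of $\mathcal F_d$ is a cone of dimension at most $\ell$. For $f\ne0$, the set of $W\in\mathbb C^{m\times r}$ with $f(W)=0$ has dimension at most $m(r-1)$. The pairs $([f],W)\in\mathbb P(\mathcal C)\times\mathbb C^{m\times r}$ with $f(W)=0$ therefore form a variety of dimension at most

$$
\ell-1+m(r-1)<mr .
$$

Its projection on the second factor is a proper algebraic subset. For $W$ outside it, $\|f(W)\|$ does not vanish on the compact unit sphere of $\mathcal C$. Hence $\omega_d(W)>0$.

(b) Write a row of $W$ as $a+\theta y$, with $y$ uniform on $[0,1]^r$. For $f$ of degree at most four, put $g(y)=f(a+\theta y)$. Let $\|g\|_1$ be the sum of the absolute values of its coefficients. Substituting $y=(t-a)/\theta$ gives $\|f\|\le(2/\theta)^4\|g\|_1$.

Expand $g$ in the orthonormal product Legendre basis. At most $(r+1)^4$ elements occur, each with bounded $\|\cdot\|_1$, so $\|g\|_1\le Cr^2\|g\|_{L^2}$. By Lemma A.4, for $\beta=c\,\theta^4/r^2$ with $c$ small, each row belongs to

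$$
A_f=\{t\in\mathbb R^r:\ f(t)^2\ge\beta^2\|f\|^2\}
$$

with probability at least $3/4$.

For fixed $t$, this inequality has degree at most four in the parameters of $f$. By Lemma A.5, if the sets $A_f$, $f\in\mathcal F_d$, shatter $k\ge\ell$ points, then $2^k\le(64ek/\ell)^\ell$. Their VC dimension is thus $\mathcal O(\ell)$. By Lemma A.6, with the stated probability, every $A_f$ contains at least half of the rows. Then $\omega_d(W)\ge\beta\sqrt{m/2}$. ∎
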